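# A Sharp Stretched-Exponential Rate in the Small-Gain Theorem for Discrete-Time Convergent Systems and Its Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The small-gain theorem of Chen and Nurdin ensures that a feedback interconnection of convergent systems forgets its initial condition, but does not say how fast. This paper shows that the theorem cannot be strengthened to preserve exponential convergence, however small the loop gain. Suppose that the subsystems have linear gains, loop gain $g<1$ and output transient bounds $Cs^\theta e^{-k/\tau_j}$, where $s$ is the initial error and $0<\theta<1$. Then the worst-case closed-loop error is, up to a constant factor,

$$\exp\left(-\sqrt{\frac{2k\ln(1/g)}{(1-\theta)(\tau_1+\tau_2)}}\right),$$

and piecewise affine subsystems with two states attain it. For exponentially convergent subsystems with linear feedback gains, Hölder continuity of the derivatives restores exponential convergence, and no weaker concave modulus of continuity does. In the non-incremental input-to-output small-gain theorem, a sharp stretched-exponential rate occurs even for smooth autonomous subsystems whose estimates are all linear. The results are applied to the washout length of interconnected echo-state networks.

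**Index Terms:** Convergent dynamics; Small-gain; Convergence rate; Input-to-output stability; Reservoir computing.

## I. Introduction

A convergent system responds to each bounded input with one bounded reference solution, which attracts all other solutions [2], [3]. Applications depend on the speed of this attraction. In reservoir computing [4], for example, it determines how many samples must be discarded, or washed out, before the readout is trained.

Chen and Nurdin [1] proved that a feedback interconnection is uniformly input-to-output convergent (UIOC) if its subsystems obey incremental output and state bounds and a small-gain condition. They deduce this from a small-gain theorem for uniform input-to-output stability (UIOS), in the line of [5]–[7]. Neither theorem states a rate. Their proof quadruples the elapsed time at each pass around the loop, which for linear gains yields polynomial decay.

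Several results suggest that exponentially convergent subsystems should give an exponentially convergent loop. Small-gain conditions preserve exponential input-to-state stability [8], [9] and exponential incremental input/output-to-state stability [10]. These results assume decay estimates for the full state that are linear in the initial error. Rates are also available when the gain estimates already discount past inputs [11], [12]; see [13] for the relation between such discounting and incremental stability. The hypotheses of [1] contain neither assumption.

This paper determines what those hypotheses do guarantee. For linear gains and exponential transient bounds that are Hölder in the initial error, the worst-case rate is $e^{-c\sqrt k}$, and we find $c$ exactly (Theorem 5). The construction also gives the exact worst-case settling time for concave gains and compatible convex transient bounds (Theorem 9). For the UIOS theorem we find the corresponding sharp rate and attain it with smooth time-invariant systems (Theorem 10). Thus the preservation results of [8], [9] do not extend from states to outputs in discrete time. In the UIOC setting, we identify the smoothness that prevents the slowdown (Theorem 11).

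Stretched-exponential upper bounds have appeared for stochastic chains with infinite memory [14], and prescribed unbounded delays are known to slow the decay of stable systems [15]. To our knowledge, neither the loss of exponential convergence in these small-gain theorems nor its sharp size has been established before.

Finally, we construct two ReLU echo-state networks (ESNs) that each reach accuracy $\epsilon$ in $O(\ln(1/\epsilon))$ steps, but whose small-gain interconnection needs order $\ln^2(1/\epsilon)$ steps in the worst case.

**Notation.** $\|\cdot\|$ is the Euclidean norm. For a sequence $z$, $\|z_{[k_0,k]}\|=\sup_{k_0\le i\le k}\|z(i)\|$, which is zero on an empty interval, and $\|z\|_\infty$ is the supremum over $\mathbb Z$. The classes $\mathcal K,\mathcal K_\infty,\mathcal{KL}$ are as in [1]. We write $a\wedge b=\min\{a,b\}$, $a\vee b=\max\{a,b\}$, $a_+=a\vee0$ and $[a]_B=a_+\wedge B$. For $j\in\{1,2\}$, $j'=3-j$. We put $j_i=1$ for even $i$ and $j_i=2$ for odd $i$.

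## II. Stability concepts

This section recalls the setting of [1]. Consider

$$x(k+1)=f(x(k),v(k),u(k)),\qquad y(k)=h(x(k),v(k),u(k)),\tag{1}$$

with finite-dimensional state $x$, feedback input $v$ and external input $u$.

**Definition 1.** For bounded inputs on $\mathbb Z$, a *reference solution* is a solution $x^*$ on $\mathbb Z$ that is bounded and has bounded output $y^*$.

Let $x^*,y^*$ correspond to $(v,u)$. Let $\bar x,\bar y$ be any solution and output for inputs $(\bar v,\bar u)$, started at time $k_0$. Write $\Delta x=\bar x-x^*$, and define $\Delta y,\Delta v,\Delta u$ likewise.

**Definition 2.** System (1) is *admissible* if each pair of bounded inputs has exactly one reference solution, and there are $\beta\in\mathcal{KL}$ and $\gamma^y,\gamma^u,\sigma,\sigma^y,\sigma^u\in\mathcal K$ such that, for all such solutions and all $k\ge k_0$,

$$\|\Delta y(k)\|\le\max\{\beta(\|\Delta x(k_0)\|,k-k_0),\ \gamma^y(\|\Delta v_{[k_0,k]}\|),\ \gamma^u(\|\Delta u_{[k_0,k]}\|)\},\tag{2}$$

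$$\|\Delta x(k)\|\le\max\{\sigma(\|\Delta x(k_0)\|),\ \sigma^y(\|\Delta v_{[k_0,k-1]}\|),\ \sigma^u(\|\Delta u_{[k_0,k-1]}\|)\}.\tag{3}$$

It is *exponentially convergent* if also $\beta(s,k)\le M(s)\mu^k$ for some $\mu\in(0,1)$ and some nondecreasing function $M$.

A system is UIOC if it has unique reference solutions and satisfies (2). Admissibility is the hypothesis placed on each subsystem in [1, Theorem 5].

**Remark 3.** Follow a reference solution up to time $k_0$ and continue with any other bounded inputs. By (2) and (3), the resulting state and output are bounded, so this is the reference solution for the spliced inputs. In particular, $x^*(k_0)$ depends only on inputs before $k_0$.

## III. The sharp rate in the UIOC small-gain theorem

Interconnect two admissible systems, indexed by $j=1,2$, through

$$v_1=y_2,\qquad v_2=y_1.\tag{4}$$

We always assume that (4) is well-posed, meaning that the output equations are uniquely solvable. This holds in all our examples, whose outputs depend only on the state. We also assume that $\gamma_1^y\circ\gamma_2^y(s)<s$ for $s>0$. By [1, Theorem 5], the closed loop is then UIOC, and its states and outputs are bounded in forward time.

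**Definition 4.** Let $x^*$ be the closed-loop reference solution for a bounded input $u=(u_1,u_2)$. Let $\bar x$ be a closed-loop solution for the same input with $\|\Delta x(0)\|\le s$. The errors $e_j(k)=\|\Delta y_j(k)\|$, $k\ge0$, form a *transient of size $s$*.

Substituting (2) for one subsystem into (2) for the other, and using the small-gain condition, gives

$$e_j(k)\le E(s):=\max_{j=1,2}\{\beta_j(s,0)\vee\gamma_j^y(\beta_{j'}(s,0))\}.$$

By (3), $\|\Delta x_j(k)\|\le R(s):=\max_j\{\sigma_j(s)\vee\sigma_j^y(E(s))\}$. Hence, with $b_j(k)=\beta_j(R(s),k)$,

$$e_j(k)\le b_j(k-k_0)\vee\gamma_j^y(\|(e_{j'})_{[k_0,k]}\|),\qquad 0\le k_0\le k.\tag{5}$$

For gains $g_1,g_2>0$ with $g_1g_2<1$, time constants $\tau_1,\tau_2>0$ and $\theta\in[0,1)$, put

$$\ell=\ln\frac1{g_1g_2},\qquad c_\theta=\sqrt{\frac{2\ell}{(1-\theta)(\tau_1+\tau_2)}}.$$

The following is the main result.

**Theorem 5.** *Fix such $g_j,\tau_j$ and $\theta\in(0,1)$. Consider admissible subsystems for which, for some $C>0$,*

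$$\beta_j(s,k)=Cs^\theta e^{-k/\tau_j},\qquad\gamma_j^y(s)=g_js,\qquad\sigma_j^y(s)=Cs.\tag{6}$$

*(i) For each $s>0$ there is $K$, independent of the input, such that every transient of size $s$ satisfies*

$$e_1(k)\vee e_2(k)\le Ke^{-c_\theta\sqrt k}\qquad\text{for all }k\ge0.$$

*(ii) There are such subsystems, each with two states, scalar inputs and output, and continuous piecewise affine $f_j,h_j$, whose interconnection has a transient satisfying, for some $K>0$,*

$$e_1(k)\vee e_2(k)\ge K^{-1}e^{-c_\theta\sqrt k}\qquad\text{for all }k\ge0.$$

**Remark 6.** The transient in (ii) is produced by one square-wave input whose half-periods grow linearly. The $\mathcal{KL}$ function in the UIOC property must serve all inputs. So no closed-loop $\mathcal{KL}$ function for this example decays exponentially.

The idea behind (ii) is that exponential convergence allows a subsystem to store an error of size $\eta$, without loss, for a time proportional to $\ln(1/\eta)$. Two subsystems can pass the error back and forth. Each round reduces it by the fixed factor $g_1g_2$, but the rounds become longer.

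We describe the construction for general data. Let $b(k)$, $k\ge0$, be a positive convex sequence tending to zero, and hence strictly decreasing. Put $B=b(0)$. Define $\varphi(b(k))=b(k+1)$, interpolate affinely, and set $\varphi=0$ on $(-\infty,0]$ and $\varphi=b(1)$ on $[B,\infty)$. By convexity, $\varphi$ is nondecreasing and 1-Lipschitz. Its $n$th iterate $\varphi^n$ takes values in $[0,b(n)]$ for $n\ge1$.

For a concave $\gamma\in\mathcal K_\infty$, consider the system with state $x=(m,z)$,

$$\begin{aligned}
z(k+1)&=\varphi(z(k))\vee[u(k)]_B,\\
m(k+1)&=z(k+1)\wedge\Big(\gamma(|v(k)|)\vee\big(m(k)\wedge[-u(k)]_B\big)\Big),\\
y(k)&=[m(k)]_B.
\end{aligned}\tag{7}$$

An input $u\ge B$ samples $\gamma(|v|)$ into the memory $m$ and resets the ceiling $z$. An input $u\le-B$ holds the memory while the ceiling descends. The update of $m$ is a form of the play operator of hysteresis theory [16].

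**Lemma 7.** *Any two solutions of (7) satisfy, for $n=k-k_0\ge1$ and $s=\|\Delta x(k_0)\|$,*

$$|\Delta m(k)|\vee|\Delta z(k)|\le\max\{s\wedge b(n),\ \gamma(\|\Delta v_{[k_0,k-1]}\|),\ \|\Delta u_{[k_0,k-1]}\|\}.\tag{8}$$

*For every $\theta\in(0,1)$, system (7) is admissible with $\beta(s,k)=s^\theta b(k)^{1-\theta}$, $\gamma^y=\gamma$ and $\sigma^y=\sqrt2\,\gamma$.*

**Proof.** Take $k_0=0$. Since $\varphi$ is nondecreasing,

$$z(n)=\varphi^n(z(0))\vee\max_{0\le i<n}\varphi^{n-1-i}([u(i)]_B).$$

This gives (8) for $z$.

Define $a(0)=m(0)$ and $a(k+1)=\gamma(|v(k)|)\vee(a(k)\wedge[-u(k)]_B)$. We claim that $m(k)=z(k)\wedge a(k)$ for $k\ge1$. This holds at $k=1$. Suppose that it holds at $k$. If $u(k)\ge0$, both sides at $k+1$ equal $z(k+1)\wedge\gamma(|v(k)|)$. If $u(k)<0$, then $z(k+1)\le z(k)$, so by distributivity we may replace $m(k)=z(k)\wedge a(k)$ by $a(k)$ in (7). The claim follows.

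Unrolling gives $a(n)=G\vee(m(0)\wedge\Pi)$. Here $\Pi=\min_{0\le i<n}[-u(i)]_B$, and $G\ge0$ is a fixed expression in $\wedge$ and $\vee$ of the numbers $\gamma(|v(i)|)$ and $[-u(i)]_B$, $0\le i<n$. If $\Pi>0$, then $z(n)=\varphi^n(z(0))\le b(n)$. Thus always $0\le z(n)\wedge\Pi\le b(n)$, and

$$m(n)=\big(z(n)\wedge G\big)\vee\big(z(n)\wedge\Pi\wedge[m(0)]_{b(n)}\big).$$

Expressions in $\wedge$ and $\vee$ are 1-Lipschitz for the maximum norm. Between the two solutions, $[m(0)]_{b(n)}$ differs by at most $s\wedge b(n)$. By concavity, $\gamma(|v(i)|)$ differs by at most $\gamma(|\Delta v(i)|)$. This proves (8).

At $n=0$ we have $|\Delta y|\le s\wedge b(0)$. Since $s\wedge b\le s^\theta b^{1-\theta}$, (2) and (3) follow. The set $[0,B]^2$ is compact and forward invariant. Solutions started in it at times tending to $-\infty$ therefore have a pointwise convergent subsequence, whose limit is a reference solution. Letting $k_0\to-\infty$ in (8) gives uniqueness. ∎

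Now interconnect two copies of (7), with data $(b_j,\gamma_j)$ satisfying the small-gain condition. Put $B_j=b_j(0)$.

**Lemma 8.** *Let $\eta_i>0$ and integers $d_i\ge1$, for finitely or infinitely many $i=0,1,\dots$, satisfy*

$$\eta_i=\gamma_{j_i}(\eta_{i-1})\quad(i\ge1),\qquad\eta_i\le b_{j_i}(d_i-1)\quad(i\ge0).$$

*Put $t_i=d_0+\dots+d_{i-1}$. Some transient satisfies $e_{j_i}(k)\ge\eta_i$ for all $i$ and $t_i\le k<t_{i+1}$. The same holds with the subsystems exchanged.*

**Proof.** On the window $t_i\le k<t_{i+1}$, apply the input $-(B_1\vee B_2)$ to subsystem $j_i$ and the opposite input to the other subsystem. Set the inputs to zero outside these windows. The $z$-equations do not involve $m$ or $v$, so the closed-loop reference solution has $m_1^*=m_2^*=0$.

Start from $m_j(0)=z_j(0)=B_j$. Suppose that subsystem $j_i$ has $z=B_{j_i}$ and $m\ge\eta_i$ at time $t_i$, as it does for $i=0$. Throughout its window, $z(k)=b_{j_i}(k-t_i)\ge\eta_i$ and $m(k+1)\ge z(k+1)\wedge m(k)$. Its output therefore stays at least $\eta_i$. The other subsystem samples this output at time $t_{i+1}-1$, so it has $z=B_{j_{i+1}}$ and $m\ge\eta_{i+1}$ at time $t_{i+1}$. ∎

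**Proof of Theorem 5.** Both parts use the levels

$$\eta_i=A\sqrt{g_{j_i}}\,e^{-i\ell/2},\qquad A>0,\tag{9}$$

which satisfy $\eta_i=g_{j_i}\eta_{i-1}$. Both use positive integers $d_i=(1-\theta)\tau_{j_i}i\ell/2+O(1)$. Their partial sums are $t_i=(1-\theta)(\tau_1+\tau_2)\ell i^2/8+O(i)$, so

$$i\ell/2=c_\theta\sqrt k+O(1)\qquad\text{for }t_i\le k<t_{i+1}.\tag{10}$$

*Part (ii).* In (7), take $\gamma_j(s)=g_js$ and $b_j(k)=\sqrt{g_j}\,\rho_j^k$, where $\rho_j=e^{-1/((1-\theta)\tau_j)}$. Then $\varphi_j(z)=\rho_j[z]_{B_j}$, so the system has finitely many affine pieces. Lemma 7 gives (6). Apply Lemma 8 with $A=1$ and $d_i=1+\lfloor(1-\theta)\tau_{j_i}i\ell/2\rfloor$, and use (10).

*Part (i).* We first refine (5). For $0\le k'\le k''\le k$, we claim that

$$e_j(k)\le\beta_j(R(s),k-k')+\max\Big\{\beta_j\big(C\|(e_{j'})_{[k',k'']}\|,k-k''\big),\ g_j\|(e_{j'})_{[k'',k]}\|\Big\}.\tag{11}$$

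Let $\tilde x_j$ follow $x_j^*$ up to time $k'$ and then receive the feedback input $\bar v_j$. By Remark 3 it is a reference solution. So (2) bounds $\|\bar y_j(k)-\tilde y_j(k)\|$ by the first term. By (3), $\|\tilde x_j(k'')-x_j^*(k'')\|\le C\|(e_{j'})_{[k',k'']}\|$. Applying (2) from time $k''$ now bounds $\|\tilde y_j(k)-y_j^*(k)\|$ by the maximum. This proves (11).

Let $\tau_-=\tau_1\wedge\tau_2$ and $\tau_+=\tau_1\vee\tau_2$. Choose an odd integer $P$ such that

$$\frac{P(1-\theta)\tau_-\ell}{2\tau_+}\ge\frac\ell2+\ln2.$$

Choose $A$ such that $\eta_i\ge E(s)$ for $i<P$. Put $d_i=D+\lceil(1-\theta)\tau_{j_i}i\ell/2\rceil$, with an integer $D\ge1$ to be fixed. We show by induction that

$$e_{j_i}(k)\le(2-2^{-i})\eta_i\qquad\text{for all }k\ge t_{i+1}.\tag{12}$$

This holds for $i<P$. For $i\ge P$, apply (11) with $j=j_i$, $k''=t_i$ and $k'=t_{i-P+1}$. Then

$$k-k''\ge d_i,\qquad k-k'\ge D+P(1-\theta)\tau_-(i-P)\ell/2.$$

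Since $P$ is odd, the induction hypothesis gives $e_{j'}\le2\eta_{i-P}$ from time $k'$ on. Hence, for a constant $K_1$ independent of $i$ and $D$,

$$\beta_j(R(s),k-k')\le K_1e^{-D/\tau_+}2^{-i}\eta_i,$$

$$\beta_j\big(C\|(e_{j'})_{[k',k'']}\|,k-k''\big)\le C(2C\eta_{i-P})^\theta e^{-(1-\theta)i\ell/2}e^{-D/\tau_+}\le K_1e^{-D/\tau_+}\eta_i.$$

Fix $D$ so that $K_1e^{-D/\tau_+}\le1$. By (12) for $i-1$, the last term in (11) is at most $(2-2^{1-i})\eta_i$. This number is at least $\eta_i$, so it bounds the whole maximum. Adding $2^{-i}\eta_i$ proves (12).

For $i\ge2$ and $t_i\le k<t_{i+1}$, both errors are therefore at most $2(\eta_{i-1}\vee\eta_{i-2})$. Equation (10) completes the proof. ∎

System (7) is extremal beyond the exponential case. Given nonincreasing sequences $b_j\to0$ and gains $\gamma_j^y\in\mathcal K_\infty$, define for $\epsilon>0$

$$T_j(\epsilon)=\min\{k\ge0:b_j(k)\le\epsilon\},\qquad\epsilon_0=\epsilon,\qquad\epsilon_{i+1}=(\gamma_{j_i}^y)^{-1}(\epsilon_i),$$

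$$N(\epsilon)=\sum_{i\ge0}T_{j_i}(\epsilon_i).$$

The small-gain condition makes $\epsilon_{2i}$ increasing, and a finite limit would be a fixed point of $\gamma_1^y\circ\gamma_2^y$. Hence $\epsilon_i\to\infty$ and the sum is finite.

**Theorem 9.** *(i) Any nonnegative sequences satisfying (5) have $e_1(k)\le\epsilon$ for all $k\ge N(\epsilon)$.*

*(ii) Suppose that the $\gamma_j^y$ are concave, the $b_j$ are positive and convex, and $\gamma_j^y(b_{j'}(0))\le b_j(0)$ for $j=1,2$. Then all transients of the corresponding interconnection of systems (7) satisfy (5). For every $\epsilon$ with $N(\epsilon)\ge1$, one of them has $e_1(N(\epsilon)-1)>\epsilon$.*

Part (i) is the trajectory argument of [5]–[7] with exact accounting of time. Part (ii) shows that not one step can be saved.

**Proof.** (i) The substitution used for $E(s)$ shows that the sequences are bounded. So $e_{j_n}\le\epsilon_n$ at all times when $n$ is large. By (5), if $e_{j_{i+1}}\le\epsilon_{i+1}$ from time $t$ on, then $e_{j_i}\le\epsilon_i$ from time $t+T_{j_i}(\epsilon_i)$ on. Descend to $i=0$.

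(ii) Lemma 7 gives (5). Let $n$ be the last index with $T_{j_n}(\epsilon_n)\ge1$. If $\epsilon_{i+1}<b_{j_{i+1}}(0)$, the assumption on $b_j(0)$ gives $\epsilon_i<b_{j_i}(0)$. Thus $d_i:=T_{j_i}(\epsilon_i)\ge1$ and $\epsilon_i<b_{j_i}(d_i-1)$ for all $i\le n$.

By continuity, the last inequalities persist, with the same $d_i$, for the levels $\epsilon_i'$ generated by some $\epsilon'>\epsilon$. Apply Lemma 8 to the levels $\epsilon_n',\dots,\epsilon_0'$ and lengths $d_n,\dots,d_0$, starting with subsystem $j_n$. The final window belongs to subsystem 1 and ends at time $N(\epsilon)-1$. ∎

Take, for instance, linear gains and $b_j(k)=Ke^{-k/\tau_j}$. For $\epsilon=e^{-L}$ with $L\ge0$, we have $T_{j_i}(\epsilon_i)=\tau_{j_i}(L-i\ell/2)_++O(1)$, and only $O(L+1)$ terms are nonzero. Summing gives

$$N(e^{-L})=L^2/c_0^2+O(L+1).\tag{13}$$

We turn to the UIOS small-gain theorem [1, Theorem 8]. Its subsystems may be time-varying. Its hypotheses, which we call the *UIOS estimates*, are (2) and (3) with $x,y,v,u$ in place of the differences.

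**Theorem 10.** *Suppose that the subsystems satisfy the UIOS estimates with*

$$\beta_j(s,k)=Cse^{-k/\tau_j},\qquad\gamma_j^y(s)=g_js,\qquad\sigma_j(s)=\sigma_j^y(s)=Cs,$$

*where $g_1g_2<1$. Then there is $K$ such that $\|y(k)\|\le K\|x(0)\|e^{-c_0\sqrt k}$ for zero external input and all $k\ge0$.*

*For all such $g_j,\tau_j$, there are time-invariant $C^\infty$ subsystems, each with three states and no external input, that satisfy these estimates for some $C$ and have a closed-loop solution with $\inf_{k\ge0}e^{c_0\sqrt k}\|y(k)\|>0$.*

The proof is in Appendix A. Thus neither linear estimates nor smoothness prevent the slowdown in the UIOS theorem. In the UIOC theorem, either one does.

**Theorem 11.** *(i) Let the subsystems be admissible and exponentially convergent, with $\gamma_j^y(s)=g_js$ and $g_1g_2<1$. Suppose that each satisfies one of the following:*

- *(a) $\beta(s,k)=Cs\mu^k$ and $\sigma^y(s)=Cs$ for some $C>0$ and $\mu\in(0,1)$.*
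- *(b) $f$ and $h$ are $C^1$, with locally $\alpha$-Hölder derivatives for some $\alpha\in(0,1]$.*

*Then for all $s,U>0$ there are $K$ and $\lambda<1$ such that every transient of size $s$ with $\|u\|_\infty\le U$ satisfies $e_j(k)\le K\lambda^k$.*

*(ii) Let $\omega\in\mathcal K$ be concave and not $O(t^\alpha)$ as $t\to0$ for any $\alpha>0$. There are admissible, exponentially convergent subsystems with $\gamma_j^y(s)=3s/4$, with $f_j\in C^\infty$, and with $\nabla h_j$ having modulus of continuity $O(\omega)$, such that some transient satisfies*

$$\limsup_{k\to\infty}k^{-1}\ln\big(e_1(k)\vee e_2(k)\big)=0.$$

The two parts are proved in Appendices B and C. Table I collects the rates.

**Table I.** Closed-loop decay for linear gains with $g_1g_2<1$.

| Setting | Transient bound $\beta_j$ | Regularity | Closed-loop decay |
|---|---|---|---|
| UIOC | $Cs^\theta e^{-k/\tau_j}$, $0<\theta<1$ | any | $e^{-c_\theta\sqrt k}$, attained by piecewise affine systems |
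| UIOC | $Cse^{-k/\tau_j}$ | any | exponential |
| UIOC | $M(s)e^{-k/\tau_j}$ | $C^{1,\alpha}$ | exponential |
| UIOS | $Cse^{-k/\tau_j}$ | any | $e^{-c_0\sqrt k}$, attained by $C^\infty$ systems |

## IV. Applications

Interconnected ESNs are proposed in [1] as models for system identification. Consider ESNs with a bias and a linear feedback output,

$$x(k+1)=\psi\big(Ax(k)+A^{fb}v(k)+A^{in}u(k)+\zeta\big),\qquad y(k)=W^\top x(k),$$

where $\psi$ acts elementwise. Fix bounds on the input and on the size of transients. The *washout length* $L_w(\epsilon)$ is the first time from which all such transients satisfy $e_1\vee e_2\le\epsilon$.

### A. Smooth activations

Let two ESNs be admissible and exponentially convergent, with linear feedback gains satisfying $g_1g_2<1$. By Theorem 9(i) and (13), $L_w(\epsilon)=O(\ln^2(1/\epsilon))$ for every activation. For $\psi=\tanh$, Theorem 11(i) improves this to $O(\ln(1/\epsilon))$, with no further condition on the weights.

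### B. ReLU activations

For $\psi(a)=a_+$, the quadratic bound is attained.

**Corollary 12.** *Let $g,\rho\in(0,1)$. There is an admissible, exponentially convergent ReLU ESN with 18 neurons and $\gamma^y(s)=gs$, such that any two solutions started at time $0$ with equal inputs satisfy $|\Delta y(k)|\le\rho^{k-3}$ for $k\ge4$. Interconnect two copies, with $u_1=w$, $u_2=-w$ and $\|w\|_\infty\le1$. For every sufficiently large bound on the size of transients,*

$$L_w(\epsilon)=\frac{\ln^2(1/\epsilon)}{2\ln(1/g)\ln(1/\rho)}+O(\ln(1/\epsilon))\qquad\text{as }\epsilon\to0.$$

**Proof.** We realize (7), with $b(k)=\rho^k$ and $\gamma(s)=gs$, up to a delay. For $0\le l\le l'$, put

$$\operatorname{cl}(t;l,l')=l'\wedge(l\vee t)=l_++(t-l)_+-(t-l')_+.$$

With $a=g|v(k)|$ and $p=[-u(k)]_1$, the updates in (7) read

$$\begin{aligned}
z(k+1)&=\operatorname{cl}\big(\rho z(k);\ [u(k)]_1,\ \rho\vee[u(k)]_1\big),\\
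m(k+1)&=\operatorname{cl}\big(m(k);\ z(k+1)\wedge a,\ z(k+1)\wedge(a\vee p)\big).
\end{aligned}$$

Use four layers. At time $k+i$, layer $i$ holds the following values.

1. Seven neurons hold $(\pm v(k))_+$, $(\pm u(k))_+$, $(\pm u(k)-1)_+$ and $(u(k)-\rho)_+$.
2. Five neurons hold the three terms of $z(k+1)$, together with $a$ and $(p-a)_+$.
3. Three neurons hold $z(k+1)$, $(z(k+1)-a)_+$ and $(z(k+1)-(a\vee p))_+$.
4. Three neurons hold the three terms of $m(k+1)$.

Each value is the positive part of an affine function of the previous network state and input. Reading the output from layer 4 gives $y(k)=m(k-3)$.

Start the network at time $k_0$. Then $z(k_0)$ and $m(k_0)$ are read from layers 2 and 4 at times $k_0+1$ and $k_0+3$. They and the first four outputs are globally Lipschitz functions of $x(k_0)$ alone, and $(m,z)$ obeys the updates in (7) for $k\ge k_0$. Hence (8) gives the open-loop bound. It also gives (2), with $\gamma^y(s)=gs$ and $\beta(s,k)=C(s+\sqrt s)\rho^{k/2}$.

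After four steps, the network state is a fixed globally Lipschitz function of the preceding four values of $m,z,v,u$. The first steps are covered by the Lipschitz continuity of the update. So (3), and the existence and uniqueness of reference solutions, follow from Lemma 7. Theorem 9(i) and (13) give the upper bound on $L_w$.

For the lower bound, take $\eta_i=\rho^3g^i$ and $d_i=1+\lfloor\ln\eta_i/\ln\rho\rfloor\ge4$. Start both networks from a state reached by applying $u=1$ and $v=1/g$ at time $-1$, so that $m(0)=z(0)=1$. The proof of Lemma 8 applies, because the sampled value $y(t_{i+1}-1)=m(t_{i+1}-4)$ comes from window $i$. Thus $L_w(\epsilon)\ge t_{i+1}$ whenever $\eta_i>\epsilon$. The largest such $i$ is $\ln(1/\epsilon)/\ln(1/g)+O(1)$, and $t_{i+1}=i^2\ln(1/g)/(2\ln(1/\rho))+O(i)$. ∎

## V. Conclusion

The small-gain theorems of [1] admit an explicit settling-time bound, which is exact for concave gains and compatible convex transient bounds. Under the assumptions of Theorems 5 and 10, the best general rate is stretched exponential, with an explicit constant in the exponent.

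These are worst-case results, and the UIOC examples use nonperiodic inputs. We have not determined whether the slowdown in Theorem 5 can occur under a constant input, or whether the example in Theorem 10 can be made real analytic.

## Appendix A

**Proof of Theorem 10.** The argument leading to (5) gives $\|x_j(k)\|\vee\|y_j(k)\|\le K_1\|x(0)\|$ for some $K_1$. For $x(0)\ne0$, the sequences $\|y_j(k)\|/\|x(0)\|$ therefore satisfy (5) with $b_j(k)=CK_1e^{-k/\tau_j}$. By (13), $N(e^{-L})\le(L+K_2)^2/c_0^2$ for some $K_2$. Apply Theorem 9(i) to each output with $L=c_0\sqrt k-K_2$, once this is nonnegative. This proves the upper bound.

For the example, choose $C^\infty$ functions as follows.

- $S(m)=m$ on $[-1,1]$, and $|S(m)|\le|m|\wedge2$ everywhere.
- $p,r:\mathbb R\to[0,1]$ have disjoint supports in $(1,6)$, with $p=1$ on $[2,3]$ and $r=1$ on $[4,5]$.
- $\Psi$ has support in $(1,6)$ and maps each of $[2,3]$ and $[4,5]$ onto $[2,5]$.

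With $\rho=e^{-1/\tau_j}$ and $g=g_j$, let subsystem $j$ be

$$q^+=\Psi(q),\qquad z^+=\rho p(q)z+r(q),\qquad m^+=\rho^{-1}p(q)S(m)+g\,r(q)v,\qquad y=zS(m),$$

where the superscript $+$ denotes the next value. Since $pr=0$,

$$|y^+|\le|z^+m^+|=|p(q)^2y+r(q)^2gv|.$$

If $r(q(i))\ne0$ for some $k_0\le i<k$, it follows that $|y(k)|\le g\|v_{[k_0,k]}\|$. Otherwise, $|y(k)|\le2|z(k)|\le2\rho^{k-k_0}|z(k_0)|$. This is the output estimate.

If $|q(k_0)|\le1$, the state vanishes after one step and remains zero. Otherwise $\|x(k_0)\|>1$, and for $k>k_0$,

$$|q(k)|\le\max|\Psi|,\qquad|z(k)|\le|z(k_0)|\vee1,\qquad|m(k)|\le(2/\rho)\vee g\|v_{[k_0,k-1]}\|.$$

In both cases the state estimate holds with linear gains.

Take the levels (9) with $A\sqrt{g_j}\le1$ for both $j$. Put $d_i=1+\lfloor\tau_{j_i}i\ell/2\rfloor$, with partial sums $t_i$. By the covering property of $\Psi$ and compactness, every infinite itinerary through $[2,3]$ and $[4,5]$ is followed by some orbit. Choose $q_1(0),q_2(0)$ so that, during window $i$, $q_{j_i}\in[2,3]$ and the other subsystem has $q\in[4,5]$.

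Set $z_1(0)=1$ and $m_1(0)=\eta_0$. By induction, subsystem $j_i$ satisfies, for $t_i\le k<t_{i+1}$,

$$z(k)=\rho^{k-t_i},\qquad m(k)=\eta_i\rho^{-(k-t_i)}\le1,\qquad y(k)=\eta_i,$$

and the other subsystem starts the next window with $z=1$ and $m=\eta_{i+1}$. Equation (10), which also holds for $\theta=0$, gives the lower bound. ∎

## Appendix B

The proof of Theorem 11(i) rests on the next lemma. Write $\mathcal F(v,u)$ for the reference output of a subsystem.

**Lemma 13.** *Let (1) be admissible and exponentially convergent, and let it satisfy (a) or (b). For each $U'>0$ there are $M$ and $\mu\in(0,1)$ with the following property. If $u,v,v'$ are bounded by $U'$, and $v,v'$ differ only at one time $i<k$, then*

$$\|\mathcal F(v,u)(k)-\mathcal F(v',u)(k)\|\le M\mu^{k-i}\|v(i)-v'(i)\|.\tag{14}$$

**Proof.** By Remark 3, the two reference states agree at time $i$. Under (a), apply (3) for one step and then (2) from time $i+1$.

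Assume (b). We first bound the reference states uniformly over inputs bounded by $U'$. Set such an input to zero before time $-n$. By Remark 3 and (3), the resulting reference state stays within $\sigma^y(U')\vee\sigma^u(U')$ of the zero-input reference state. A pointwise subsequential limit as $n\to\infty$ is the reference solution for the original input, and it obeys the same bound.

Along a reference solution, let $\Phi(k,i)$ be the transition matrix of the linearized state equation, and let $J(k)=\partial_xh$. Let $a_n$ be the supremum of $\|\Phi(n,0)\|$ over inputs bounded by $U'$. By time invariance, $\|\Phi(k,i)\|\le a_{k-i}$ and $(a_n)$ is submultiplicative. Put $\Lambda=\lim a_n^{1/n}=\inf a_n^{1/n}$.

Let $x^*+\delta$ be another solution for the same inputs. As long as $\|\delta(i)\|\le1$ for $i<k$, variation of constants gives, with a uniform constant $H$,

$$\|\delta(k)-\Phi(k,0)\delta(0)\|\le H\sum_{0\le i<k}a_{k-1-i}\|\delta(i)\|^{1+\alpha}.\tag{15}$$

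*Claim (i): Let $\lambda>1$, $0<\nu<\lambda^{1+\alpha}$ and $a_n\le C_1\nu^n$ for all $n$. There are $K,\epsilon_*>0$, independent of $n$ and the inputs, with the following property. If $0<\epsilon\le\epsilon_*$ and $\|\Phi(k,0)\delta(0)\|\le w_k:=\epsilon\lambda^{k-n}$ for $0\le k\le n$, then*

$$\|\delta(k)-\Phi(k,0)\delta(0)\|\le Kw_k^{1+\alpha}\le w_k/2,\qquad0\le k\le n.$$

Take $K=2^{1+\alpha}HC_1/(\lambda^{1+\alpha}-\nu)$, and take $\epsilon_*\le1/2$ with $K\epsilon_*^\alpha\le1/2$. If the conclusion holds before time $k$, then $\|\delta(i)\|\le2w_i\le1$ for $i<k$. Summing the geometric series in (15) proves it at time $k$.

*Claim (ii): $\Lambda\le1$.*

We use the classical argument for instability by linearization [18], with a choice of times in the manner of Pliss [19]. Suppose that $\Lambda>1$, and choose $1<\lambda<\Lambda<\nu<\lambda^{1+\alpha}$. For each $N$ there are inputs and a unit vector $\xi$ with $\|\Phi(N,0)\xi\|\ge\Lambda^N/2$. Let $n$ maximize $\lambda^{-k}\|\Phi(k,0)\xi\|$ over $0\le k\le N$. Then $\lambda^{-n}a_n\ge(\Lambda/\lambda)^N/2$, so $n\to\infty$ as $N\to\infty$.

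By maximality, Claim (i) applies with $\epsilon=\epsilon_*$ to $\delta(0)=\epsilon_*\xi/\|\Phi(n,0)\xi\|$. We obtain $\|\delta(n)\|\ge\epsilon_*/2$, while $\|\delta(0)\|\le\epsilon_*\lambda^{-n}\to0$. This contradicts the bound $\|\delta(n)\|\le\sigma(\|\delta(0)\|)$ from (3).

*Claim (iii): $\|J(n)\Phi(n,0)\|$ decays exponentially, uniformly over inputs bounded by $U'$.*

Let $\beta(1,n)\le M_0\mu_0^n$ with $\mu_0<1$. Choose $\lambda>1$ such that $\lambda\mu_0^{\alpha/(1+\alpha)}<1$. By Claim (ii), $a_n\le C_1\lambda^n$ for some $C_1$. For any unit vector $\xi$, Claim (i) applies with $\nu=\lambda$ and $\delta(0)=\epsilon\lambda^{-n}\xi/C_1$. The output difference at time $n$ is then $J(n)\Phi(n,0)\delta(0)+O(\epsilon^{1+\alpha})$. By (2), its norm is at most $M_0\mu_0^n$. Hence

$$\|J(n)\Phi(n,0)\|\le C_1\lambda^n\big(M_0\mu_0^n/\epsilon+O(\epsilon^\alpha)\big).$$

Taking $\epsilon=\epsilon_*\mu_0^{n/(1+\alpha)}$ proves the claim.

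Finally, let $v_t=v+t(v'-v)$ for $0\le t\le1$. The reference state at time $i$ does not depend on $t$. By the chain rule,

$$\frac{d}{dt}\mathcal F(v_t,u)(k)=J(k)\Phi(k,i+1)\,\partial_vf\,\big(v'(i)-v(i)\big),$$

where the matrices are evaluated along the reference solution for $v_t$, and $\partial_vf$ at time $i$. Claim (iii), time invariance and integration over $t$ give (14). ∎

**Proof of Theorem 11(i).** Let $y^0$ be the closed-loop reference output for zero input. Letting $k_0\to-\infty$ in (2) gives

$$\|y_j^*-y_j^0\|_\infty\le g_j\|y_{j'}^*-y_{j'}^0\|_\infty\vee\gamma_j^u(U).$$

Since $g_1g_2<1$ and $e_j\le E(s)$, all inputs used below are bounded by some $U'$ depending only on $s$ and $U$. Choose $M,\mu$ so that (14) and $\beta_j(R(s),k)\le M\mu^k$ hold for both subsystems.

For $i\ge0$, let $v^{(i)}$ equal $y_{j'}^*$ before time $i$ and $\bar y_{j'}$ from time $i$ on. Fix an integer $T\ge1$ and put $l=(k-T)_+$. By Remark 3 and (2),

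$$\|\bar y_j(k)-\mathcal F_j(v^{(0)},u_j)(k)\|\le M\mu^k,\qquad\|\mathcal F_j(v^{(l)},u_j)(k)-y_j^*(k)\|\le g_j\|(e_{j'})_{[l,k]}\|.$$

The inputs $v^{(i)}$ and $v^{(i+1)}$ differ only at time $i$. Telescoping with (14) gives

$$e_j(k)\le M\mu^k+M\sum_{0\le i<l}\mu^{k-i}e_{j'}(i)+g_j\|(e_{j'})_{[l,k]}\|.$$

We conclude by exponential weighting [17]. For $\lambda\in[\sqrt\mu,1)$ and $V_j=\max_{0\le k\le n}\lambda^{-k}e_j(k)$,

$$V_j\le M+\Big(g_j\lambda^{-T}+\frac{M\mu^{T/2}}{1-\sqrt\mu}\Big)V_{j'}.$$

Choose $T$ large, and then $\lambda$ close to 1, so that the two coefficients have product less than 1. Then $V_1$ and $V_2$ are bounded independently of $n$. ∎

## Appendix C

**Proof of Theorem 11(ii).** Put $\omega_0(t)=\omega(t_+)\wedge\frac14$, and take $p,r$ from Appendix A. Let both subsystems be

$$m^+=p(u)\tanh m+(1-p(u))\tanh v,\qquad z^+=\frac z2+r(u),\qquad y=h(m,z)=\int_0^m\omega_0(z-|t|)\,dt.$$

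*Regularity.* We have $|h|\le z_+/4$ and

$$\partial_mh=\omega_0(z-|m|),\qquad\partial_zh=\operatorname{sgn}(m)\big(\omega_0(z)-\omega_0(z-|m|)\big).$$

Both derivatives are bounded by $1/4$ in absolute value. Since $\omega$ is subadditive and $|\partial_zh|\le\omega(|m|)$, both have modulus of continuity at most $3\omega$.

*Admissibility.* The compact invariant set $[-1,1]\times[0,2]$ contains a reference solution, as in Lemma 7. We have $|\tanh a-\tanh b|\le\chi(|a-b|)$, where $\chi(s)=2\tanh(s/2)<s$ for $s>0$. Two bounded solutions on $\mathbb Z$ with equal inputs satisfy $\|\Delta m\|_\infty\le\chi(\|\Delta m\|_\infty)$ and $\|\Delta z\|_\infty\le\|\Delta z\|_\infty/2$. Hence they coincide.

Compare the reference solution with a solution that has the same $u$. Put $s=\|\Delta x(k_0)\|$, $n=k-k_0$ and $V=\|\Delta v_{[k_0,k-1]}\|$. Then $|\Delta m(k)|\le s\vee V$ and $|\Delta z(k)|\le2^{-n}s$. If $r(u(i))\ne0$ for some $k_0\le i<k$, then $p(u(i))=0$, and so $|\Delta m(k)|\le V$. Otherwise both $z$-coordinates are halved at each step, and $|\Delta y(k)|\le2^{-n}(4+s)/4$. In either case,

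$$|\Delta y(k)|\le\tfrac14V+\tfrac14\min\{2s,\ 2^{-n}(4+s)\}.$$

Next, change only $u$, by at most $\delta$. If $H$ is a Lipschitz constant of $p$ and $r$, induction gives $|\Delta m|\le(\mathrm{id}-\chi)^{-1}(2H\delta)$ and $|\Delta z|\le2H\delta$. Add the two comparisons, and bound a sum of three terms by three times their maximum. This gives (2) and (3), with $\gamma^y(s)=3s/4$ and $\beta(s,n)\le(4+s)2^{-n}$.

*A slow transient.* The closed-loop reference solution has $m_j^*=y_j^*=0$. Consider a window of length $n$ in which one subsystem receives $u=2$ and the other receives $u=4$. Suppose that both start with $z\ge0$, and that the first starts with $m\in(0,1]$ and $z\ge1$.

We use $\tanh t\ge t/\sqrt{1+t^2}$ for $t\ge0$. At the last instant of the window, the first subsystem has memory at least $m/\sqrt n$ and $z\ge2^{1-n}$. Its output is therefore at least $\big((m/\sqrt n)\wedge2^{-n}\big)\,\omega_0(2^{-n})$. The other subsystem starts the next window with $z\ge1$ and memory

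$$m'\ge\kappa_n(m\wedge2^{-n}),\qquad\kappa_n=\frac{\omega_0(2^{-n})}{\sqrt{2n}}<1.$$

Exchange the roles after each window. After $Q$ windows of length $n$, the transferred memory is at least $\kappa_n^Q(m\wedge2^{-n})$, and so is the output from which it was sampled.

If $\limsup n^{-1}\ln\kappa_n<0$, monotonicity would give $\omega(t)=O(t^\alpha)$ for some $\alpha>0$. Hence there are lengths $n_i$ with $n_i^{-1}\ln\kappa_{n_i}>-1/i$. Start both subsystems from $m=z=1$. For $i=1,2,\dots$, repeat windows of length $n_i$ until $k^{-1}\ln(e_1(k)\vee e_2(k))>-2/i$ at the end of a window. The preceding bound shows that each stage terminates. This defines a single bounded input, and since its transient is bounded, the limit superior is zero. ∎
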